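\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\F{{\mathcal F}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\E}{\mathbb E}

\title{The relative efficiency of sequential tests of many Brownian drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two possible drifts of a Brownian motion, a sequential test of very high power needs about a quarter of the observations of the best test with a fixed sample size. How much of this saving can be guaranteed when there are many hypotheses? We consider $K$ simple hypotheses about a drift vector, in any dimension and in any geometric configuration. All error probabilities are bounded by $\alpha$, and a sequential test is judged by its largest expected sample size. We show that as $\alpha\to0$, uniformly in $K$, the worst relative efficiency over all configurations is
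\[
\left(\frac{1+\sqrt{x}}{1+\sqrt{1+x}}\right)^2+o(1),\qquad x=\frac{\ln K}{\ln(1/\alpha)}.
\]
Thus the guaranteed saving tends to 75\% precisely when $\ln K=o(\ln(1/\alpha))$, it tends to about 31\% when $K=1/\alpha$, and it stays bounded away from zero precisely when $K$ is at most polynomial in $1/\alpha$. A two-stage test achieves the guarantee, and the problem of detecting and locating one signal among $K-1$ channels shows that it is sharp. We also study configurations with a transitive symmetry group, for which the limiting guaranteed saving is of order $1/\sqrt x$ for large $x$, rather than $1/x$.
\end{abstract}

\section{Introduction}

The main reason for sampling sequentially is that it saves observations. For two simple hypotheses about the drift of a Brownian motion, the saving can be computed, since the best sequential test and the best test with a fixed sample size are both explicit. In classification, signal detection and decoding, however, the number of hypotheses is large, and both optimal sample sizes depend in a complicated way on how the hypotheses are positioned. This leads to the following question: how large a saving can be promised if one knows only the number of hypotheses and the required power?

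For two drifts, the question was answered by Doerks, Ekstr\"om and Wang \cite{DEW}. They study the {\bf relative efficiency}, that is, the optimal expected sample size divided by the fixed sample size with the same error bound $\alpha$. They prove that it decreases from $2/\pi$ to $1/4$ as $\alpha$ decreases from $1/2$ to $0$. The limit $1/4$ goes back to \cite{A}; see also \cite{Be} for other asymptotic efficiencies.

For $K$ hypotheses, asymptotically optimal sequential tests were obtained in \cite{Lo}, \cite{BV} and \cite{DTV}; see \cite{BT} for a recent account. That theory keeps the hypotheses fixed as $\alpha\to0$. In the Brownian case only the closest pair of drifts then matters to first order, and the limit is again $1/4$. The regime where $\ln K$ is comparable with $\ln(1/\alpha)$ has been studied in information theory, for orthogonal signals in \cite{V} and for random codes in \cite{Fo}. There the signals are chosen by the designer, whereas a statistician has to accept the hypotheses as they are given. We are not aware of an earlier sharp bound that holds for all configurations in this regime.

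In this article we determine the worst case at high power. The main result (Theorem~\ref{main}) states that the supremum of the relative efficiency, over all dimensions and all configurations of $K$ drifts, is
\[
\rho\left(\frac{\ln K}{\ln(1/\alpha)}\right)+o(1),\qquad\text{where}\qquad \rho(x):=\left(\frac{1+\sqrt{x}}{1+\sqrt{1+x}}\right)^2,
\]
as $\alpha\to0$, {\bf uniformly} in $K$. The saving is obtained under all hypotheses simultaneously. It requires only one interim analysis, and a maximal sample size that exceeds the fixed one by a factor $1+o(1)$. An asymptotically worst configuration is the star, which consists of the origin and $K-1$ orthogonal unit vectors.

The proof of the upper bound does not compute either of the two sample sizes. Instead, we assume that the posterior at the interim analysis is too often inconclusive, and we sample a rival hypothesis from it. Shifting the noise towards the rival then produces too many errors for the test with a fixed sample size. The function $\rho$ appears when the direction of the shift is split into a part that can be predicted along the path and a part that cannot.

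For {\bf symmetric} configurations, such as the regular simplex, a strictly better guarantee holds for every $x>0$ (Theorem~\ref{mainsym}). In that case we find the order of the guaranteed saving for large $x$, but not the exact curve.

Section~\ref{sec2} describes the testing problem. The main result is stated and proved in Section~\ref{sec3}, and symmetric configurations are treated in Section~\ref{sec4}.

\section{Testing many drifts of a Brownian motion}\label{sec2}

A configuration is a collection of $K\geq2$ distinct vectors $\theta_1,\dots,\theta_K\in\R^n$. Under the hypothesis $H_j$, with corresponding measure $\P_j$, one observes
\[
X_t=\theta_jt+W_t,
\]
where $W$ is a standard Brownian motion in $\R^n$. Let $(\F_t)$ be the filtration of $X$. A test $(\tau,d)$ consists of a stopping time $\tau$ and a decision $d\in\{1,\dots,K\}$ based on the observations up to $\tau$; independent randomization is allowed. For $\alpha\in(0,\frac12)$, the test has power $1-\alpha$ if
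\[
\P_j(d\neq j)\leq\alpha,\qquad j=1,\dots,K.
\]
We denote by $\Phi$ the standard normal distribution function and by $\gamma$ the standard Gaussian measure on $\R^n$, and we write
\[
a:=\ln\frac1\alpha,\qquad L:=\ln K,\qquad z:=-\Phi^{-1}(\alpha),\qquad \Delta_\alpha:=\sqrt{\frac{\ln a}{a}},
\]
the last one for $a>1$. Recall that $\Phi(-y)\leq\frac12e^{-y^2/2}$ and $e^{-y^2/2}/\Phi(-y)=O(1+y)$ for $y\geq0$. In particular, $z\leq\sqrt{2a}$ and $z=\sqrt{2a}+O(\ln a/\sqrt a)$ as $\alpha\to0$. All constants implied by the $O$-notation are absolute.

\subsection{Tests with a fixed sample size}

We will use the minimax theorem for statistical decision problems with finitely many parameter values and finitely many actions (see \cite[Chapter 2]{Fe}). It states that the minimax risk equals the largest Bayes risk, and that it is attained by a rule which is Bayes for a least favourable prior.

Let $T_\alpha\in(0,\infty)$ be the smallest constant $T$ for which some test with $\tau=T$ has power $1-\alpha$. The minimum exists since the minimax error probability is continuous in $T$. The following lemma bounds the extra time needed to reduce the error probabilities. It rests on the dilation inequality of Landau and Shepp \cite{LaS}, whose short proof we include.

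\begin{lemma}\label{amplify}
For $\mu\geq1$, there is a test with fixed sample size $\mu^2T_\alpha$ whose error probabilities are all at most $\Phi(-\mu z)$.
\end{lemma}

\begin{proof}
The minimax test at time $T_\alpha$ is a Bayes test, so it selects the largest of finitely many affine functions of $X_{T_\alpha}$ with distinct slopes. Up to null sets, it thus accepts $H_j$ when $X_{T_\alpha}/T_\alpha$ belongs to a closed convex set $C_j$. The set $C:=\sqrt{T_\alpha}(C_j-\theta_j)$ satisfies $\gamma(C)\geq\Phi(z)$. Every closed half-space that contains $C$ therefore contains the centered ball of radius $z$, and hence so does $C$. It follows that $\mu C=C+(\mu-1)C$ contains the $(\mu-1)z$-neighbourhood of $C$.

By the Gaussian isoperimetric inequality \cite{Bo}, the $b$-neighbourhood of a set of measure at least $\Phi(z)$ has measure at least $\Phi(z+b)$. Thus $\gamma(\mu C)\geq\Phi(\mu z)$, and it suffices to use the same sets $C_j$ for $X_t/t$ at time $t=\mu^2T_\alpha$.
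\end{proof}

\subsection{Sequential tests}

The optimal sequential sample size is
\[
N_\alpha:=\inf\Big\{\max_{j}\E_j[\tau]:(\tau,d)\text{ has power }1-\alpha\Big\}.
\]
Priors enter only as a tool. Given a prior $\pi$ with positive weights, let $\P$ be a measure under which the true index $J$ has distribution $\pi$ and $X_t=\theta_Jt+W_t$, with $W$ independent of $J$. The posterior probabilities and the posterior mean are
\[
\Pi_j(t)=\frac{\pi_je^{\theta_j\cdot X_t-|\theta_j|^2t/2}}{\sum_i\pi_ie^{\theta_i\cdot X_t-|\theta_i|^2t/2}}\qquad\&\qquad\hat\theta_t=\sum_j\Pi_j(t)\theta_j .
\]
The innovation process $\hat W_t:=X_t-\int_0^t\hat\theta_v\,dv$ is an $(\F_t)$-Brownian motion under $\P$ (see \cite[Chapter 7]{LiS}), and It\^o's formula gives
\begin{equation}\label{ito}
\ln\Pi_J(t)=\ln\pi_J+\int_0^t(\theta_J-\hat\theta_v)\cdot dW_v+\frac12\int_0^t|\theta_J-\hat\theta_v|^2\,dv.
\end{equation}
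We denote by $r(t)$ the Bayes error at time $t$, that is, the minimum of $\P(d\neq J)$ over $\F_t$-measurable decisions $d$.

\subsection{Dependence on the signal-to-noise ratio}

By Brownian scaling, observing the drifts $\theta_j$ until time $\lambda^2t$ is equivalent to observing the drifts $\lambda\theta_j$ until time $t$. The quotient $N_\alpha/T_\alpha$ is therefore unchanged when the configuration is dilated, and in the proofs any one time point may be normalized to $1$. Moreover, the Bayes decision at time $\lambda^2$ is a function $\chi$ of $X_{\lambda^2}/\lambda$, so
\begin{equation}\label{chi}
r(\lambda^2)=\P\big(\chi(\lambda\theta_J+Z)\neq J\big)
\end{equation}
whenever $Z$ is standard normal in $\R^n$ and independent of $J$.

\section{Relative efficiency}\label{sec3}

Define
\[
F(\alpha,K):=\sup\frac{N_\alpha}{T_\alpha},
\]
where the supremum is taken over all $n$ and all configurations of $K$ drifts in $\R^n$. Then $1-F(\alpha,K)$ is the largest sample size reduction that can be guaranteed, and $F(\alpha,2)$ is the function studied in \cite{DEW}. Our main result reads as follows.

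\begin{theorem}\label{main}
There are absolute constants $C$ and $\alpha_0>0$ such that
\[
\left|F(\alpha,K)-\rho\left(\frac{\ln K}{\ln(1/\alpha)}\right)\right|\leq C\Delta_\alpha
\]
for all $\alpha\in(0,\alpha_0)$ and all $K\geq2$. More precisely, for such $\alpha$ and $K$:
\begin{itemize}
\item[(i)] every configuration admits a two-stage test of power $1-\alpha$ with $\tau\leq(1+C\Delta_\alpha)T_\alpha$ and
\[
\max_j\E_j[\tau]\leq\big(\rho(L/a)+C\Delta_\alpha\big)T_\alpha;
\]
\item[(ii)] the star $\theta_1=e_1,\dots,\theta_{K-1}=e_{K-1}$, $\theta_K=0$, where the $e_i$ are the standard basis vectors of $\R^{K-1}$, satisfies
\[
N_\alpha\geq\big(\rho(L/a)-C\Delta_\alpha\big)T_\alpha.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Since
\[
\sqrt{\rho(x)}=1-\frac{1}{(\sqrt x+\sqrt{1+x})(1+\sqrt{1+x})},
\]
the function $\rho$ increases strictly from $\rho(0)=\frac14$ to $\rho(\infty)=1$, and $1-\rho(x)\sim1/x$ as $x\to\infty$. Consequently, as $\alpha\to0$, the guaranteed reduction tends to 75\% if and only if $L/a\to0$, and it tends to zero if and only if $L/a\to\infty$. Some values are listed in Table~\ref{tab}.
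\end{remark}

\begin{table}[!htbp]
\centering
\caption{The worst case for $K\approx\alpha^{-x}$ hypotheses, in the limit $\alpha\to0$.}\label{tab}
\begin{tabular}{c|cc}
\hline\hline
$x$ & $\rho(x)$ & Guaranteed reduction\\
\hline
0 & 0.250 & 75.0\%\\
0.01 & 0.301 & 69.9\%\\
0.1 & 0.413 & 58.7\%\\
1 & 0.686 & 31.4\%\\
10 & 0.930 & 7.0\%\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The error term $\Delta_\alpha$ decays slowly and we have not optimized $C$, so the theorem does not give a numerical guarantee at levels such as $\alpha=0.05$. The convergence is logarithmically slow already for $K=2$, see \cite{DEW}.
\end{remark}

The proof uses three lemmas and a proposition. For a parameter $\eta>0$, put
\begin{equation}\label{hl}
h:=\sqrt{2\eta}\qquad\&\qquad l:=\sqrt{2L}+3h.
\end{equation}
The first lemma shows that if the Bayes error is very small at time $T$, then it is fairly small well before $T$. It is a version of the sphere-packing change of measure (cf.\ \cite{SGB}), centered here at the running posterior mean so that no bound on the size of the drifts is needed.

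\begin{lemma}\label{early}
For every configuration, every prior with positive weights and all $\eta,s,T>0$,
\[
r\left(\frac{l^2}{(l+s)^2}\,T\right)\leq2e^{-\eta}+e^{s^2/2+hs}\,r(T).
\]
\end{lemma}

\begin{proof}
Normalize the earlier time to $1$, so that $T=\lambda^2$ with $\lambda=1+\ep$ and $\ep=s/l$. Let
\[
g_t:=\theta_J-\hat\theta_t,\qquad M:=\int_0^1g_t\cdot dW_t,\qquad A:=\int_0^1|g_t|^2\,dt.
\]
Each of the inequalities
\[
\ln\frac1{\pi_J}\leq L+\eta\qquad\&\qquad-\frac hlM-\frac{h^2}{2l^2}A\leq\eta
\]
fails with probability at most $e^{-\eta}$. For the first this follows by summing over the $K$ indices, and for the second from Markov's inequality for an exponential martingale.

Suppose that both hold. Then $-2M\leq hl+hA/l$. Since $\Pi_J(1)\leq1$, \eqref{ito} gives $2M+A\leq2(L+\eta)\leq(l-2h)^2$. Adding these and using $l\geq2h$,
\[
A\left(1-\frac hl\right)\leq(l-2h)^2+hl\leq l(l-h).
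\]
Thus $A\leq l^2$ and $-M\leq hl$. Outside an event of probability at most $2e^{-\eta}$, we therefore have
\begin{equation}\label{density}
-\ep M+\frac{\ep^2}{2}A\leq hs+\frac{s^2}{2}.
\end{equation}

Now let $\chi$ be as in \eqref{chi}, and put
\[
Y:=X_1+\ep\int_0^1\hat\theta_t\,dt=\lambda\theta_J+W_1-\ep\int_0^1g_t\,dt.
\]
Since $Y$ is $\F_1$-measurable, $r(1)\leq\P(\chi(Y)\neq J)$. Define $d\tilde\P=e^{\ep M-\ep^2A/2}d\P$. Under $\tilde\P$, the index $J$ still has distribution $\pi$, and by Girsanov's theorem $W_1-\ep\int_0^1g_t\,dt$ is standard normal and independent of $J$. Hence $\tilde\P(\chi(Y)\neq J)=r(T)$, and the result follows from \eqref{density}.
\end{proof}

The next lemma allows a shift of the noise that depends on the noise itself. The idea of moving the cells of a polyhedral partition apart is close to Nazarov's method for Gaussian perimeters \cite{N}.

\begin{lemma}\label{shift}
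Let $v_1,\dots,v_k\in\R^n$ and $c_1,\dots,c_k\in\R$. For $y\in\R^n$, let $v(y):=v_i$, where $i$ is the first index that maximizes $v_i\cdot y+c_i$. If $Z$ is standard normal, $\ep>0$ and $B$ is a Borel set, then
\[
\E\left[1_B\big(Z+\ep v(Z)\big)\,e^{-\ep v(Z)\cdot Z-\ep^2|v(Z)|^2/2}\right]\leq\gamma(B).
\]
\end{lemma}

\begin{proof}
Let $D_i$ be the set where the index $i$ is chosen. By a translation on each $D_i$, the left-hand side equals $\sum_i\gamma(B\cap(D_i+\ep v_i))$. The definition of $v$ gives $(v(y)-v(y'))\cdot(y-y')\geq0$, so $y\mapsto y+\ep v(y)$ is injective. The sets $D_i+\ep v_i$ are therefore disjoint.
\end{proof}

The third lemma is an elementary form of the well-known relation between entropy and drift on Wiener space (cf.\ \cite{Le}).

\begin{lemma}\label{entropy}
Let $B$ be a Brownian motion on a filtered space with probability measure $\P'$, and let $\Q$ be a probability measure with $\Q\leq e^{b^2/2}\,\P'$, where $b>0$. Then every bounded predictable process $w$ satisfies
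\[
\left|\E_\Q\int_0^1w_t\cdot dB_t\right|\leq b\|w\|,\qquad\text{where}\qquad\|w\|^2:=\E_\Q\int_0^1|w_t|^2\,dt.
\]
\end{lemma}

\begin{proof}
For $k\in\R$, the variable $\exp(k\int_0^1w\cdot dB-\frac{k^2}{2}\int_0^1|w|^2dt)$ has mean $1$ under $\P'$, and thus mean at most $e^{b^2/2}$ under $\Q$. Jensen's inequality gives $k\E_\Q\int_0^1w\cdot dB\leq(b^2+k^2\|w\|^2)/2$, and it remains to optimize over $k$.
\end{proof}

The following proposition is the central step. It gives a time at which the posterior is, with high probability, almost as conclusive as the test with fixed sample size $T$.

\begin{proposition}\label{interim}
Let $\eta>0$ and $s>h$, and put $m:=\sqrt{l^2+s^2}$ and $\beta:=e^{\eta-s^2/2}$. Consider any configuration, any prior with positive weights and any $T>0$ such that
\begin{equation}\label{assume}
r(T)\leq e^{-(s+2h)^2/2-\eta}.
\end{equation}
Then
\[
\P\big(\Pi_J(t_1)<1-\beta\big)\leq5e^{-\eta},\qquad\text{where}\qquad t_1:=\left(\frac{l+s}{m+s}\right)^2T.
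\]
\end{proposition}

\begin{proof}
Normalize $t_1$ to $1$, and write $\Pi_j=\Pi_j(1)$ and $X=(X_t)_{t\leq1}$. Then $T=\lambda^2$, where
\[
\lambda=1+\ep,\qquad\ep=\frac{m-l}{l+s}\in(0,1),\qquad\lambda l+\ep s=m.
\]
Let $t_0:=(\lambda l/(l+s))^2$. Since $\lambda l<m\leq l+s$, we have $t_0\leq\lambda l/m=1-\ep s/m$, and so
\begin{equation}\label{t0}
\frac{\ep^2}{1-t_0}\leq\frac{\ep m}{s}=\frac{ms}{(m+l)(l+s)}\leq1.
\end{equation}
Let $\hat J$ be the Bayes decision at time $t_0$. By Lemma~\ref{early} and \eqref{assume},
\begin{equation}\label{Jhat}
\P(\hat J\neq J)\leq3e^{-\eta}.
\end{equation}
Put $U:=\{\Pi_J<1-\beta\}$ and assume, to reach a contradiction, that $\P(U)>5e^{-\eta}$.

\medskip\noindent
{\em Step 1: a rival hypothesis.}
Let $G_1,\dots,G_K$ be independent standard Gumbel variables, independent of $(J,X)$, and let $I$ be the index $i\neq J$ that maximizes $\ln\Pi_i+G_i$. Given $(J,X)$, the variables $e^{-G_i}/\Pi_i$ are independent and exponential with rates $\Pi_i$. Hence
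\[
\P(I=i\mid J,X)=\frac{\Pi_i}{1-\Pi_J},\qquad i\neq J.
\]
For every non-negative functional $\Psi$, it follows that
\begin{equation}\label{swap}
\E\big[\Psi(I,X)1_U\big]=\E\sum_j\Pi_j1_{\{\Pi_j<1-\beta\}}\sum_{i\neq j}\frac{\Pi_i\Psi(i,X)}{1-\Pi_j}\leq\frac1\beta\E\big[\Psi(J,X)\big].
\end{equation}
Let $\chi$ be as in \eqref{chi}, and put
\[
\delta:=\theta_I-\theta_J\qquad\&\qquad Y:=X_1+\ep\theta_I=\lambda\theta_J+W_1+\ep\delta.
\]
Take $\Psi(i,X)=1_{\{\chi(X_1+\ep\theta_i)\neq i\}}$ in \eqref{swap}. Since $X_1+\ep\theta_J=\lambda\theta_J+W_1$, we get
\[
\P\big(U\cap\{\chi(Y)\neq I\}\big)\leq r(T)/\beta\leq e^{-\eta}.
\]
Together with \eqref{Jhat}, this shows that the event
\[
\Gamma:=U\cap\{\hat J=J\}\cap\{\chi(Y)=I\}
\]
has probability larger than $e^{-\eta}$. Let $\Q:=\P(\,\cdot\mid\Gamma)$, so that $\Q\leq e^{\eta}\,\P$.

\medskip\noindent
{\em Step 2: a lower bound for the cost of the shift.}
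Define
\[
c:=2\ep\,\delta\cdot W_1+\ep^2|\delta|^2.
\]
Given $J$ and the Gumbel variables, $W_1$ is standard normal, and $I$ maximizes an expression of the form $(\theta_i-\theta_J)\cdot W_1+c_i$ over $i\neq J$. We may thus apply Lemma~\ref{shift} conditionally, with $B=\{y:\chi(\lambda\theta_J+y)\neq J\}$. On $\Gamma$ we have $W_1+\ep\delta\in B$, so $\E[1_\Gamma e^{-c/2}]\leq r(T)$. By \eqref{assume}, $\E_\Q[e^{-c/2}]\leq e^{-(s+2h)^2/2}$, and Jensen's inequality yields
\begin{equation}\label{lower}
\E_\Q[c]\geq(s+2h)^2.
\end{equation}

\medskip\noindent
{\em Step 3: four bounds for stochastic integrals.}
Let $V_t:=X_t-\theta_It$. We use the norm $\|\cdot\|$ of Lemma~\ref{entropy} and its inner product $\langle\cdot,\cdot\rangle$, and all integrals are over $[0,1]$. Let $w_t$ be a bounded predictable functional of $X$, which may also depend on the indices listed. We claim that
\begin{align}
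\Big|\E_\Q\int w\cdot dW\Big|&\leq h\|w\|&&\text{if }w=w(J,X),\label{b1}\\
\Big|\E_\Q\int w\cdot dW\Big|&\leq l\|w\|&&\text{if }w=w(I,J,X),\label{b2}\\
\Big|\E_\Q\int w\cdot d\hat W\Big|&\leq l\|w\|&&\text{if }w=w(I,X),\label{b3}\\
\Big|\E_\Q\int w\cdot dV\Big|&\leq s\|w\|&&\text{if }w=w(I,X).\label{b4}
\end{align}
All four are instances of Lemma~\ref{entropy}. For \eqref{b1}, use $\Q\leq e^{h^2/2}\,\P$.

For \eqref{b2} and \eqref{b3}, let $\P'$ be the law under which $(J,X)$ is distributed as under $\P$, while $I$ is uniform and independent of $(J,X)$. Under $\P'$, the process $W$ is a Brownian motion in the filtration $\sigma(I,J)\vee\F_t$, and $\hat W$ is one in the filtration $\sigma(I)\vee\F_t$. The $\Q$-law of $(I,J,X)$ is at most $Ke^\eta\,\P'\leq e^{l^2/2}\,\P'$.

For \eqref{b4}, note from \eqref{swap} that the $\Q$-law of $(I,X)$ is at most $e^\eta/\beta=e^{s^2/2}$ times the $\P$-law of $(J,X)$. If $(I,X)$ has the latter law, then $V$ is a Brownian motion.

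Since $\Q$ is absolutely continuous with respect to each reference law, all the integrals agree $\Q$-a.s.\ with those computed under $\Q$ in the filtration $\sigma(I,J)\vee\F_t$. They may therefore be added and subtracted.

\medskip\noindent
{\em Step 4: the predictable and the unpredictable part of $\delta$.}
Take bounded predictable versions of
\[
u_t:=\theta_I-\E_\Q[\theta_I\mid\F_t],\qquad p_t:=\E_\Q[\delta\mid\sigma(J)\vee\F_t],\qquad q_t:=p_t1_{\{t>t_0\}}.
\]
Under $\Q$ we have $J=\hat J$, which is $\F_{t_0}$-measurable, so $q$ can be taken to be a functional of $X$ alone. The process $u$ is orthogonal to every bounded $(\F_t)$-predictable process. Consequently,
\[
\langle u,q\rangle=0,\qquad\langle u,\theta_I-\hat\theta\rangle=\|u\|^2,\qquad\langle q,\delta\rangle=\|q\|^2,
\]
where the last identity follows from the definition of $p$. Since
\[
-dV_t=(\theta_I-\hat\theta_t)\,dt-d\hat W_t=\delta\,dt-dW_t,
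\]
the bounds \eqref{b3} and \eqref{b1} give
\[
-\E_\Q\int u\cdot dV\geq\|u\|^2-l\|u\|\qquad\&\qquad-\E_\Q\int q\cdot dV\geq\|q\|^2-h\|q\|.
\]
Put $\xi:=(\|u\|-l)^+$ and $\zeta:=(\|q\|-h)^+$, and apply \eqref{b4} to $w=\xi u/\|u\|+\zeta q/\|q\|$, omitting any term whose coefficient is zero. This gives $\xi^2+\zeta^2\leq s\sqrt{\xi^2+\zeta^2}$, that is,
\begin{equation}\label{circle}
\xi^2+\zeta^2\leq s^2.
\end{equation}
Next, $\delta-p_t=\theta_I-\E_\Q[\theta_I\mid\sigma(J)\vee\F_t]$, and additional conditioning reduces the mean square error. Thus
\begin{equation}\label{unpred}
\|\delta-p\|\leq\|u\|\leq l+\xi.
\end{equation}
Finally, $p$ is a $\Q$-martingale, so $\E_\Q|p_t|^2$ is non-decreasing and $\|q\|^2\geq(1-t_0)\|p\|^2$. By \eqref{t0},
\begin{equation}\label{pred}
\ep\|p\|\leq\sqrt{\frac{\ep m}{s}}\,(h+\zeta).
\end{equation}

\medskip\noindent
{\em Step 5: an upper bound for the cost of the shift.}
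We have $\E_\Q|\delta|^2=\|\delta-p\|^2+\|p\|^2$. Writing $\delta\cdot W_1=\int(\delta-p)\cdot dW+\int p\cdot dW$ and using \eqref{b2} and \eqref{b1}, we also have $\E_\Q[\delta\cdot W_1]\leq l\|\delta-p\|+h\|p\|$. Therefore
\begin{align*}
\E_\Q[c]&\leq\big(l+\ep\|\delta-p\|\big)^2-l^2+2h\ep\|p\|+\ep^2\|p\|^2\\
&\leq\big(m-\ep(s-\xi)\big)^2-l^2+\frac{\ep m}{s}\zeta^2+4hs+3h^2,
\end{align*}
where the second line uses \eqref{unpred}, \eqref{pred}, $\lambda l+\ep s=m$, $\ep m/s\leq1$ and $\zeta\leq s$. By \eqref{circle}, $\zeta^2\leq s^2-\xi^2$. Moreover,
\[
\big(m-\ep(s-\xi)\big)^2+\frac{\ep m}{s}(s^2-\xi^2)=m^2-\ep(s-\xi)^2\left(\frac ms-\ep\right)\leq m^2,
\]
since $\ep<1\leq m/s$. It follows that $\E_\Q[c]\leq s^2+4hs+3h^2<(s+2h)^2$, which contradicts \eqref{lower}.
\end{proof}

\noindent
{\em Proof of Theorem~\ref{main}.}
Throughout, $\alpha$ is smaller than a suitable absolute constant and $\eta:=\ln a$. Then $e^{-\eta}=1/a$ and $h/\sqrt a=\sqrt2\,\Delta_\alpha$.

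\medskip\noindent
(i) Let $l$ be as in \eqref{hl}, and put
\begin{equation}\label{choice}
s:=\sqrt{2\eta+2\ln(4/\alpha)},\qquad T:=\left(\frac{s+3h}{z}\right)^2T_\alpha=(1+O(\Delta_\alpha))\,T_\alpha.
\end{equation}
Define $m$, $\beta$ and $t_1$ as in Proposition~\ref{interim}, and note that $\beta=\alpha/4$. By Lemma~\ref{amplify}, there is a decision $d_T$ at time $T$ such that
\begin{equation}\label{second}
\max_j\P_j(d_T\neq j)\leq\Phi(-s-3h)\leq e^{-(s+2h)^2/2-\eta}\leq\frac\alpha2.
\end{equation}
In particular, \eqref{assume} holds for every prior.

Consider the auxiliary decision problem at time $t_1$ in which one may accept a hypothesis or continue. The loss is $0$ for a correct acceptance, $1/\beta$ for a wrong one, and $a/5$ for continuing. For a prior with positive weights, use the rule that accepts $H_j$ if $\Pi_j(t_1)\geq1-\beta$, and continues if there is no such $j$. It makes a wrong acceptance with probability at most $\beta$. By Proposition~\ref{interim}, it continues with probability at most $5/a$. The Bayes risk is thus at most $2$ for these priors, and by continuity for all priors.

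By the minimax theorem, some rule has risk at most $2$ under every $\P_j$. Under each hypothesis, this rule makes a wrong acceptance with probability at most $2\beta=\alpha/2$, and continues with probability at most $10/a$. Apply it at time $t_1$, and use $d_T$ at time $T$ if it continues. By \eqref{second}, the resulting test has power $1-\alpha$. It satisfies $\tau\leq T$ and
\[
\max_j\E_j[\tau]\leq\left(\left(\frac{l+s}{s+\sqrt{l^2+s^2}}\right)^2+\frac{10}{a}\right)T.
\]
The inner quotient is at most $1$, and its partial derivatives in $l$ and $s$ are $O(1/s)$, uniformly in $l\geq0$. Since $l=\sqrt{2L}+O(h)$ and $s=\sqrt{2a}+O(h)$, its square equals $\rho(L/a)+O(\Delta_\alpha)$. This proves (i).

\medskip\noindent
(ii) Put $l_0:=\sqrt{2L}$, $s_0:=\sqrt{2a}$ and $m_0:=\sqrt{2L+2a}$. At time $T=(m_0+s_0)^2$, accept $H_i$, $i<K$, if the $i$th coordinate of $X_T/\sqrt T$ is the only one that exceeds $m_0$, and accept $H_K$ if there is no such $i$. Each error probability is at most $\Phi(-s_0)+K\Phi(-m_0)\leq\alpha$, so
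\begin{equation}\label{Tstar}
T_\alpha\leq(m_0+s_0)^2.
\end{equation}

Now let $(\tau,d)$ be any test of power $1-\alpha$, and put $A_t:=\{\tau\leq t,\,d=K\}$. Then $\P_i(A_t)\leq\alpha$ for all $i<K$. We claim that
\begin{equation}\label{claim}
\P_K(A_t)=O(1/a)\quad\text{for some $t$ with}\quad\sqrt t=l_0+s_0+O(h).
\end{equation}
If $l_0<2h$, take $\sqrt t=z-h$. The Neyman--Pearson lemma for $\P_1$ and $\P_K$ then gives $\P_K(A_t)\leq\Phi(\sqrt t-z)\leq1/a$.

If $l_0\geq2h$, put $b:=l_0-2h$, define $y$ by $\Phi(-y)=a\alpha$, and take $\sqrt t=b+y$. Note that $y=s_0+O(h)$. Let $Z_i$ be the coordinates of $X_t/\sqrt t$, which are independent and standard normal under $\P_K$. Consider the truncated average of likelihood ratios
\[
S:=\frac1{K-1}\sum_{i<K}e^{\sqrt tZ_i-t/2}1_{\{Z_i\leq b\}}.
\]
It satisfies $\E_K[S1_{A_t}]\leq\alpha$ and $\E_K[S]=\Phi(b-\sqrt t)=a\alpha$. Each term of the sum is at most $e^{(b^2-y^2)/2}$, and $b^2\leq l_0^2-4h^2$. Therefore
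\[
\frac{\operatorname{Var}_K(S)}{(\E_K[S])^2}\leq\frac{e^{b^2/2}}{K-1}\cdot\frac{e^{-y^2/2}}{\Phi(-y)}\leq\frac{2}{a^4}\cdot O(\sqrt a).
\]
By Chebyshev's inequality,
\[
\P_K(A_t)\leq\P_K\left(S<\frac{a\alpha}2\right)+\frac{2}{a\alpha}\E_K[S1_{A_t}]=O(1/a),
\]
so \eqref{claim} holds in this case too.

Since $\P_K(\tau\leq t)\leq\P_K(A_t)+\alpha$, it follows from \eqref{claim} that
\[
\E_K[\tau]\geq t\,\P_K(\tau>t)\geq(1-O(\Delta_\alpha))(l_0+s_0)^2.
\]
As $(l_0+s_0)^2/(m_0+s_0)^2=\rho(L/a)$, this and \eqref{Tstar} prove (ii). The estimate for $F(\alpha,K)$ follows from (i) and (ii).
\qed

\begin{remark}
Part (i) also applies to independent observations with distribution $N(\theta_j,\mathrm{Id})$, at the price of one extra observation. Indeed, the path of $X$ up to time $t$ can be simulated from $\lceil t\rceil$ such observations by inserting independent Brownian bridges.
\end{remark}

\section{The symmetric case}\label{sec4}

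In the star, one hypothesis plays a different role from all the others. We call a configuration symmetric if, for all $i$ and $j$, some isometry of $\R^n$ maps the configuration onto itself and sends $\theta_i$ to $\theta_j$. Examples are the vertices of a regular simplex or of a cube, and binary linear codes written with symbols $\pm1$. Let $F_{\rm sym}(\alpha,K)$ be the supremum of $N_\alpha/T_\alpha$ over symmetric configurations of $K$ drifts.

\begin{theorem}\label{mainsym}
There are absolute constants $C$ and $\alpha_0>0$ such that, for all $\alpha\in(0,\alpha_0)$ and all $K\geq2$,
\[
\frac{x}{(1+\sqrt{1+x})^2}-C\Delta_\alpha\leq F_{\rm sym}(\alpha,K)\leq\left(\frac{1+2\sqrt x}{2+2\sqrt x}\right)^2+C\Delta_\alpha,
\]
where $x=\ln K/\ln(1/\alpha)$.
\end{theorem}

In this section the prior is uniform. The Bayes decision at time $t$ then selects the drift nearest to $X_t/t$. For a symmetric configuration, its error probability equals $r(t)$ under every hypothesis. The proof of Theorem~\ref{mainsym} uses the following auxiliary result, in which the decision regions are shrunk as in decoding with erasures (cf.\ \cite{Fo}).

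\begin{lemma}\label{voronoi}
For a symmetric configuration and $0<t_0<T$, there is a two-stage test such that, for all $j$,
\[
\P_j(d\neq j)\leq2r(T)\qquad\&\qquad\E_j[\tau]\leq\left(\frac{\sqrt{t_0}+\sqrt T}{2}\right)^2+r(t_0)\,T.
\]
\end{lemma}

\begin{proof}
Let
\[
D_j:=\left\{y:y\cdot(\theta_i-\theta_j)\leq\tfrac12|\theta_i-\theta_j|^2\text{ for all }i\right\},
\]
so that $r(t)=1-\gamma(\sqrt tD_j)$. Put $\sqrt{t_1}:=(\sqrt{t_0}+\sqrt T)/2$ and $\kappa:=\sqrt{t_0/t_1}<1$. At time $t_1$, accept $H_j$ if $X_{t_1}/t_1\in\theta_j+\kappa D_j$; these sets are disjoint. If no hypothesis is accepted, use the Bayes decision at time $T$. Under $\P_j$, the probability of continuing is at most $1-\gamma(\kappa\sqrt{t_1}D_j)=r(t_0)$.

Suppose that $H_i$, $i\neq j$, is accepted at time $t_1$. With $y=X_{t_1}/t_1-\theta_j$ and $\delta=\theta_i-\theta_j$, we have $(\delta-y)\cdot\delta\leq\kappa|\delta|^2/2$, that is, $y\cdot\delta\geq(2-\kappa)|\delta|^2/2$. Hence $y$ lies outside the interior of $(2-\kappa)D_j$. Since $(2-\kappa)\sqrt{t_1}=\sqrt T$, the latter event has $\P_j$-probability $r(T)$. The second stage adds at most $r(T)$ to the error probability.
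\end{proof}

\noindent
{\em Proof of Theorem~\ref{mainsym}.}
Let $\eta=\ln a$, and let $l$, $s$ and $T$ be as in \eqref{hl} and \eqref{choice}. Put $t_0:=Tl^2/(l+s)^2$. By \eqref{second} and Lemma~\ref{early}, we have $r(T)\leq\alpha/2$ and $r(t_0)\leq3/a$. Lemma~\ref{voronoi} then gives
\[
N_\alpha\leq\left(\left(\frac{2l+s}{2l+2s}\right)^2+\frac3a\right)T.
\]
The upper bound follows by replacing $l$, $s$ and $T$ with $\sqrt{2L}$, $\sqrt{2a}$ and $T_\alpha$, as in the proof of Theorem~\ref{main}(i).

For the lower bound, take the regular simplex $\theta_j=e_j$ in $\R^K$. The threshold rule used for \eqref{Tstar} shows that $T_\alpha\leq2(\sqrt a+\sqrt{a+L})^2$ here as well. Consider a test of power $1-\alpha$ with finite expected sample sizes. By Fano's inequality, the mutual information between $J$ and $d$ is at least $(1-\alpha)L-\ln2$. It is also at most the average over $j$ of the Kullback--Leibler divergence of $\P_j$ from the driftless Wiener measure, both restricted to the observations up to $\tau$. This divergence equals $\E_j[\tau]/2$. Thus $N_\alpha\geq2(1-\alpha)L-2\ln2$, and
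\[
\frac{N_\alpha}{T_\alpha}\geq\frac{L}{(\sqrt a+\sqrt{a+L})^2}-O(1/a),
\]
which completes the proof.
\qed

\begin{remark}
For $x>0$, squaring shows that $(1+2\sqrt x)\sqrt{1+x}<1+2\sqrt x+2x$. Equivalently, the upper curve in Theorem~\ref{mainsym} lies strictly below $\rho(x)$. Symmetric configurations are therefore not asymptotically worst for any $x\in(0,\infty)$. For example, at $x=1$ their limiting reduction is at least 43.75\%, against 31.4\% for the star.

If first $\alpha\to0$ and then $x\to\infty$, the guaranteed reduction for symmetric configurations lies between $(1+o(1))/\sqrt x$ and $(2+o(1))/\sqrt x$. We do not know the exact constant.
\end{remark}

\end{document}
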